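# A Short Proof of Optimality for Compact Relaxations of the Three-Dimensional Cone Complement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex constraint $0\le x_3\le\sqrt{x_1^2+x_2^2}$ can be relaxed using linear inequalities and binary disjunctions. Gomez-Abejon and Hicks showed that the least relative error attainable with $\nu\ge2$ disjunctions is $1-\cos(\pi/2^\nu)$. We give a short, self-contained proof of this theorem. For the lower bound, we take the point closest to the origin in each convex piece of a planar section and test a single unit vector against these points. We also recover the matching results for the conical surface and the circle, and the logarithmic lower bound for the graph of the cosine over $[0,2\pi]$.

**Key words:** Mixed integer programming, Disjunctive programming, Second-order cone, Lower bounds

## 1. Introduction

A common way to obtain dual bounds for a nonconvex problem is to enclose its feasible region in a finite union of polyhedra. Since $\nu$ binary disjunctions can describe up to $2^\nu$ polyhedra, a small formulation can be very accurate, and one would like to know exactly how accurate.

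Ben-Tal and Nemirovski [2] approximated the second-order cone by repeatedly rotating and folding the plane. Dong and Luo [3] adapted these operations to the nonconvex surface of the cone, and related relaxations are used in optimal power flow [9]. Formulations with logarithmically many binary variables are also available for relaxations of the parabola [1] and the annulus [6]. Lower bounds typically come from finding many feasible points whose pairwise midpoints must be excluded, as in the midpoint lemma of Lubin, Vielma and Zadik [7].

Gomez-Abejon and Hicks [4] place several compact formulations in a general construction, whose validity is a direct induction, and then study their optimality. We take as their main theorem the sharp result for the cone complement [4, Theorems 3 and 4]: with $\nu\ge2$ disjunctions, the relative error $1-\cos(\pi/2^\nu)$ is attainable and cannot be improved. Their lower bounds for the conical surface, the circle and the cosine are all derived from it.

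The difficulty lies in the lower bound, for which the proof in [4] is the only one we know. It assumes that a smaller error is possible and uses the slack to build two overlapping configurations of $2^\nu$ points on a circle. Midpoint and counting arguments for both configurations show that nearby points belong to the same unique polyhedron. Propagating this around the circle gives a contradiction. Our proof is direct, and replaces these steps with one test point and one chain of two inequalities. It also covers the boundary case of the strict inequality stated in [4], which is not treated separately there.

The ingredients are classical. We use the variational inequality for the nearest point of a convex set [5], and the familiar observation that $N$ directions in the plane leave a gap of at least $2\pi/N$. Our contribution is to show that these two facts suffice. For the upper bound we follow the polar coordinate argument of Dong and Luo [3, Lemma 1 and Theorem 1], and claim no new idea.

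Section 2 proves the bound for arbitrary closed convex sets covering a circle. Section 3 deduces the main theorem and its companion results without using any result of [4], and Section 4 concludes.

## 2. General Bound

We first fix the class of formulations, which is the one considered in [4].

DEFINITION 1. Let $\nu\ge1$. A set $R\subseteq\mathbb R^m$ is *defined by $\nu$ disjunctions* if it is the projection onto the first $m$ coordinates of $\bigcap_{i=1}^{\nu}(Q_i^0\cup Q_i^1)$, where the $Q_i^j\subseteq\mathbb R^n$ are polyhedra. It is a *relaxation* of $S$ if $R\supseteq S$.

There is no limit on $n$ or on the number of inequalities, and ordinary linear constraints can be included in both sides of a disjunction. Distributing the intersection gives

$$\bigcap_{i=1}^{\nu}(Q_i^0\cup Q_i^1)=\bigcup_{z\in\{0,1\}^\nu}\ \bigcap_{i=1}^{\nu}Q_i^{z_i}.$$

A projection of a polyhedron is a polyhedron, by Fourier–Motzkin elimination [8]. Hence, as in [4], a set defined by $\nu$ disjunctions is a union of at most $2^\nu$ polyhedra.

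Next, if $a$ is the point closest to the origin in a nonempty closed convex set $K$, then

$$\|a\|^2\le\langle a,x\rangle\qquad\text{for all }x\in K.\tag{1}$$

Indeed, $\|a+t(x-a)\|^2$ is minimized over $t\in[0,1]$ at $t=0$, so its derivative there, $2\langle a,x-a\rangle$, is nonnegative.

THEOREM 1. *Let $N\ge2$. If at most $N$ closed convex subsets of the plane cover the unit circle, then one of them contains a point of norm at most $\cos(\pi/N)$.*

*Proof.* For each nonempty set $K_k$ of the cover, let $a_k$ be its point closest to the origin. If some $a_k=0$, we are done. Otherwise, the rays from the origin through the $a_k$ divide the plane into at most $N$ sectors. The unit vector $u$ bisecting the widest sector makes an angle of at least $\pi/N$ with every $a_k$. Some $K_k$ contains $u$, so (1) gives

$$\|a_k\|^2\le\langle a_k,u\rangle\le\|a_k\|\cos(\pi/N).$$

Thus $\|a_k\|\le\cos(\pi/N)$. □

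The constant is sharp for every $N\ge2$, as the $N$ half-planes $x_1\cos(2\pi k/N)+x_2\sin(2\pi k/N)\ge\cos(\pi/N)$ show.

## 3. Optimal Formulations

### 3.1. Conical Constraints

For $x\in\mathbb R^3$, write $\rho=\sqrt{x_1^2+x_2^2}$, and let $C=\{x:0\le x_3\le\rho\}$ be the cone complement.

DEFINITION 2. The *relative error* of a relaxation $R$ of $C$ is $\sup\{1-\rho/x_3:x\in R,\ x_3>0\}$.

Let $\theta_j=\pi/2^{j-1}$ and $x^{(0)}=(x_1,x_2)$. The formulation of [4] is

$$
\begin{aligned}
&(a)\ \begin{cases}
x_1^{(j)}=\cos(\theta_j)\,x_1^{(j-1)}+\sin(\theta_j)\,x_2^{(j-1)}\\
x_2^{(j)}=\left|-\sin(\theta_j)\,x_1^{(j-1)}+\cos(\theta_j)\,x_2^{(j-1)}\right|
\end{cases}\qquad j=1,\dots,\nu,\\[4pt]
&(b)\ \begin{cases}
0\le\cos(\theta_{\nu+1})\,x_3\le\cos(\theta_{\nu+1})\,x_1^{(\nu)}+\sin(\theta_{\nu+1})\,x_2^{(\nu)}\\
0\le\cos(\theta_\nu)\,x_2^{(\nu)}\le\sin(\theta_\nu)\,x_1^{(\nu)}.
\end{cases}
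\end{aligned}\tag{2}
$$

Let $R_\nu$ be its projection onto $(x_1,x_2,x_3)$. An equation $y=|w|$ is the disjunction of $y=w\ge0$ and $y=-w\ge0$, so $R_\nu$ is defined by $\nu$ disjunctions. The formulation has $O(\nu)$ variables and constraints.

THEOREM 2 **(Gomez-Abejon and Hicks [4, Theorem 3]).** *For $\nu\ge2$,*

$$0\le x_3\le\rho\quad\Longrightarrow\quad x\in R_\nu\quad\Longrightarrow\quad 0\le\cos(\pi/2^\nu)\,x_3\le\rho.$$

*Proof.* Write $x^{(0)}=\rho(\cos\varphi_0,\sin\varphi_0)$ with $\varphi_0\in[0,2\pi]=[0,\theta_0]$, and set $\varphi_j=|\varphi_{j-1}-\theta_j|$. Since $\theta_{j-1}=2\theta_j$, induction gives $\varphi_j\in[0,\theta_j]\subseteq[0,\pi]$ for $j\ge1$. The unique solution of (a) is therefore $x^{(j)}=\rho(\cos\varphi_j,\sin\varphi_j)$.

The second line of (b) now says that $\rho\cos\theta_\nu\sin\varphi_\nu\ge0$ and $\rho\sin(\theta_\nu-\varphi_\nu)\ge0$. This always holds, because $0\le\varphi_\nu\le\theta_\nu\le\pi/2$. Writing $\delta=\theta_{\nu+1}=\pi/2^\nu$, we are left with the first line:

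$$x\in R_\nu\quad\Longleftrightarrow\quad 0\le x_3\cos\delta\le\rho\cos(\varphi_\nu-\delta).$$

As $\varphi_\nu\in[0,2\delta]$, we have $0<\cos\delta\le\cos(\varphi_\nu-\delta)\le1$, and both implications follow. □

We turn to the lower bound. In [4], the relaxation is assumed to contain $C$ but not the smaller cone $\rho\le(1-\varepsilon)x_3$. As the proof there makes clear, this means that it avoids the points of that cone with $x_3>0$.

THEOREM 3 **(Gomez-Abejon and Hicks [4, Theorem 4]).** *Let $R$ be a relaxation of $C$ defined by $\nu\ge1$ disjunctions. Then $R$ contains a point with $x_3=1$ and $\rho\le\cos(\pi/2^\nu)$. In particular, if $R$ has no point with $x_3>0$ and $\rho\le(1-\varepsilon)x_3$, then*

$$\varepsilon>1-\cos(\pi/2^\nu).$$

*Proof.* The section $\{(x_1,x_2):(x_1,x_2,1)\in R\}$ contains the unit circle and is a union of at most $2^\nu$ polyhedra. Theorem 1 gives the required point. Under the last hypothesis, this point satisfies $1-\varepsilon<\rho\le\cos(\pi/2^\nu)$. □

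Theorems 2 and 3 show that the least relative error with $\nu\ge2$ disjunctions is exactly $1-\cos(\pi/2^\nu)$, which completes the proof of the main theorem.

For the surface of the cone, [4] combines (2) with a sufficiently fine linear relaxation of the convex cone. Two tangent inequalities are enough. They are like those in [3, 9], but touch the last arc at its quarter points instead of its endpoints.

COROLLARY 1 **([4, Corollaries 1 and 2]).** *Let $\nu\ge2$. The least $\varepsilon$ for which some relaxation of $\rho=x_3$ defined by $\nu$ disjunctions satisfies $|\rho-x_3|\le\varepsilon x_3$ is $1-\cos(\pi/2^\nu)$. The same value is optimal for the unit circle with the requirement $|\rho-1|\le\varepsilon$.*

*Proof.* Both lower bounds follow from Theorem 1, applied in the first case to the section $x_3=1$. For the upper bound, keep the notation from the proof of Theorem 2 and add to (2) the inequalities

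$$\cos(\beta)\,x_1^{(\nu)}+\sin(\beta)\,x_2^{(\nu)}\le x_3,\qquad\beta\in\{\delta/2,\,3\delta/2\}.$$

They say that $\rho\cos(\varphi_\nu-\beta)\le x_3$, so they hold when $\rho=x_3$. One of the two values of $\beta$ is within $\delta/2$ of $\varphi_\nu$. Hence every feasible point satisfies $x_3\cos\delta\le\rho\le x_3/c$, where $c=\cos(\delta/2)\ge1/2$. The error bound follows from

$$1/c-1\le2(1-c)\le2(1-c^2)=1-\cos\delta.$$

For the circle, fix $x_3=1$. □

### 3.2. Trigonometric Constraints

In [4], the bound for the cosine is obtained by assembling a relaxation of the circle from three relaxations of the cosine and passing to a limit. This reduction can be avoided. The midpoint argument used for the parabola in [4, Theorem 7], in the spirit of [7], applies directly and gives an explicit constant.

THEOREM 4 **(explicit form of [4, Theorem 6]).** *Let $R$ be a relaxation of $\{(t,\cos t):0\le t\le2\pi\}$ defined by $\nu\ge1$ disjunctions, and suppose that $|y-\cos t|\le\varepsilon$ for all $(t,y)\in R$. Then $\varepsilon\ge4^{-\nu}/36$, and consequently $\nu\ge\log(1/\varepsilon)/\log144$.*

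*Proof.* Let $N=2^\nu$. Among the $N+1$ points of the graph with $t=k\pi/(3N)$, $k=0,\dots,N$, two lie in the same polyhedron of $R$. Write their first coordinates as $s\pm h$, where $0\le s\le\pi/3$ and $\pi/(6N)\le h\le\pi/6$. Their midpoint $(s,\cos s\cos h)$ belongs to $R$. Using $\cos s\ge1/2$, and $\sin\alpha\ge2\alpha/\pi$ on $[0,\pi/2]$, we get

$$\varepsilon\ge(1-\cos h)\cos s\ge\sin^2(h/2)\ge(h/\pi)^2\ge\frac1{36N^2}.$$

Finally, $1/\varepsilon\le36\cdot4^\nu\le144^\nu$. □

## 4. Conclusion

The optimality of Formulation (2) for $\nu\ge2$ comes down to a fact about the plane: the nearest points of $2^\nu$ convex pieces leave a wide angular gap, and the piece that covers the middle of this gap must come close to the origin. The argument uses only that the pieces are closed and convex. Therefore, no union of $2^\nu$ closed convex sets containing the cone complement has a smaller relative error than (2), whether or not the sets are polyhedral.
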